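\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[mathscr]{eucal}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eZ}{\mathscr{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
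\newcommand{\avg}[1]{\langle#1\rangle_T}

\begin{document}

\title[How many opponents may a player watch?]
{Mean Field Games with Ergodic Cost:\\ How Many Opponents May a Player Watch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discrete time $N$-person games with ergodic mean field cost on a compact
state space, where the controlled kernel satisfies a minorization condition with
constant $\gamma$ at every state. In each period a player sees her own state and the
current states of at most $k$ opponents, selected independently of the states. We
prove that stationary Nash equilibria converge to the mean field game solution, in
all such games with strictly monotone cost, if and only if $(k+1)(1-\gamma)\le1$. For
approximate equilibria the threshold is the same even among finite games whose
transition probabilities are all positive. For a prescribed sequence of observation
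networks, of any degree, convergence holds in all the strictly monotone games if and
only if an associated epidemic reaches a vanishing fraction of the players.
\end{abstract}

\maketitle

\section{\bf Introduction}

This article determines how much the players of a large ergodic game may see of one
another before the mean field limit breaks down. Mean field games (MFG), which
originate in \cite{hmc,lasry-lions}, rest on the premise that a single player cannot
move the population. Biswas \cite{biswas} derived the ergodic MFG from $N$-person
games for controlled Markov chains satisfying a drift condition and a minorization
condition $P(\cdot|x,u)\ge\gamma\nu$. There each player sees only her own state, so
the premise holds automatically. The minorization serves to build a split chain, and
the value of $\gamma$ is immaterial.

Suppose now that in each period every player may also look at the current states of
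$k$ opponents. Here $k$ is fixed, and the player remembers nothing. A deviation may
then be noticed by a few players, whose reactions are noticed by a few more, and an
ergodic cost leaves unlimited time for this to spread. On the other hand, every
regeneration of the split chain erases what one state had recorded. We ask which
effect wins. It turns out that $\gamma$ alone decides the worst case: a player may
watch $\lfloor\gamma/(1-\gamma)\rfloor$ opponents and no more. If $\gamma<1/2$, even
one is too many.

Let us recall what is known. For ergodic costs and controls that use only the
player's own state, convergence is proved in \cite{lasry-lions,feleqi,abc,biswas}.
Tangpi and Zhang \cite{tangpi-zhang} treat open-loop equilibria under displacement
monotonicity. In these settings nobody can react to a deviation. For closed-loop
controls, convergence is known over a finite horizon \cite{cdll,lacker}, and
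approximate Markovian equilibria of ergodic games are built from the MFG in
\cite{cohen-zell}. Cardaliaguet and Rainer \cite{card-rainer} show that the ergodic
limit fails when every player sees the entire past of every other player. Doncel, Gast
and Gaujal \cite{dgg} give discounted Markovian counterexamples in which every player
sees the exact empirical measure. In games on sparse graphs
\cite{lacker-soret,cirant-redaelli} the graph enters the costs, whereas here the cost
is of mean field type and only the information is sparse. For repeated games, the
principle that players of small influence act myopically appears in \cite{flp,ans},
and \cite{sugaya-wolitzky} quantifies the tradeoff between monitoring and discounting.
Closest in spirit is Wolitzky \cite{wolitzky}, who relates cooperation among
discounting players with perfect recall to the spread of news in a monitoring network.
We know of no earlier necessary and sufficient condition on the observation structure
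for the ergodic mean field limit.

We work on a compact state space, with the minorization valid at every state.
Equilibria are stationary, and whom to observe is chosen independently of the states.
Deviations are unrestricted. Our contributions are the following.
\begin{itemize}
\item[--] Equilibria converge in all strictly monotone games if and only if
$(k+1)(1-\gamma)\le1$ (Theorem~\ref{T-threshold}).
\item[--] For any sequence of observation schemes, equilibria converge in all strictly
monotone games if and only if an explicit percolation quantity tends to zero. The same
quantity bounds the error (Theorem~\ref{T-scheme}).
\item[--] Non-degenerate noise does not move the threshold for approximate equilibria
(Theorem~\ref{T-positive}). This is the hardest step, since no finite set of observed
states can then prove that someone has deviated.
\item[--] At and below the threshold, monotonicity can be dropped if nobody is watched
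by more than $N^{o(1)}$ players on average (Theorem~\ref{T-general}).
\end{itemize}

Several tools are borrowed. The convergence proof uses disagreement percolation
\cite{vdb-maes}. The number $(k+1)(1-\gamma)$ is a Dobrushin-type constant, and it is
the erasure analogue of the Evans--Schulman constant for noisy circuits
\cite{evans-schulman}. The exact counterexamples adapt Kandori's contagious punishment
\cite{kandori}. The non-degenerate example combines von Neumann's multiplexing
\cite{von-neumann}, with random wiring as in \cite{mmp}, and a statistical review in
the spirit of Radner \cite{radner}, carried out by a cumulative sum test \cite{page}.
The difficulty is to run such a test with no clock and no private memory, arbitrarily
close to the threshold, when the deviating player may be a part of the circuit.

Section~\ref{S-model} describes the model. Section~\ref{S-Nash} introduces the
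$N$-person games and states the main results. Section~\ref{S-conv} proves convergence,
and Section~\ref{S-exact} constructs exact equilibria that do not converge.
Section~\ref{S-positive} contains the proof of Theorem~\ref{T-positive}.

\subsection{Notation}
For a compact metric space $\X$, the set $\cP(\X)$ of probability measures carries the
weak topology. We write $\mu(f)=\int f\,d\mu$ and
$\norm{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$. Let $[N]=\{1,\dots,N\}$ and
$\bx_S=(x_j)_{j\in S}$. For a bounded process $\xi$ we put
\[
\avg{\xi}=\frac1T\sum_{t=0}^{T-1}\E\xi_t .
\]
A fixed shift of the time index changes $\avg\xi$ by $O(1/T)$; we use this without
comment. The letter $\kappa$ denotes positive constants that do not depend on $N$.

\section{\bf Model and Assumptions}\label{S-model}

Fix $\gamma\in(0,1)$ and put $p=1-\gamma$. The state space $\X$ and the action space
$\U$ are compact metric spaces. We make two standing assumptions on the controlled
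kernel $P$ and the running cost $r$.
\begin{itemize}
\item[{\bf(H1)}] The map $(x,u)\mapsto P(\cdot|x,u)\in\cP(\X)$ is continuous, and there
is $\nu\in\cP(\X)$ with $P(\cdot|x,u)\ge\gamma\nu$ for all $(x,u)$.
\item[{\bf(H2)}] The function $r\colon\X\times\U\times\cP(\X)\to\mathbb R_+$ is
continuous, and for some constant $\Lambda$,
\[
|r(x,u,\mu)-r(x,u,\mu')|\le\Lambda\norm{\mu-\mu'}.
\]
\end{itemize}
Such data form a \emph{$\gamma$-game}. The minorization in (H1) is that of
\cite[(A3)]{biswas} with $C=\X$. We call the game \emph{strictly monotone} if it also
satisfies the Lasry--Lions condition:
\begin{itemize}
\item[{\bf(H3)}] $r(x,u,\mu)=\ell(x,u)+F(x,\mu)$ with $\ell,F$ continuous, and
\[
\Gamma(\mu,\mu'):=\int_\X\big(F(x,\mu)-F(x,\mu')\big)(\mu-\mu')(dx)>0
\quad\text{for }\mu\ne\mu'.
\]
\end{itemize}

By (H1), a stationary Markov control $w\colon\X\to\cP(\U)$ gives a uniformly ergodic
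chain. Let $\eta_w$ be its invariant law and $\zeta_w(dx,du)=\eta_w(dx)w(du|x)$. By
disintegration, the measures $\zeta_w$ make up the compact convex set
\[
\eZ=\Big\{\zeta\in\cP(\X\times\U):\int P(\cdot|x,u)\,\zeta(dx,du)
=\zeta(\cdot\times\U)\Big\}.
\]
Write $r_\mu=r(\cdot,\cdot,\mu)$. The ergodic cost of $w$ in the environment $\mu$ is
$\zeta_w(r_\mu)$.

\begin{definition}
A measure $\eta$ is an \emph{MFG solution} if $\eta=\eta_w$ for some $w$ such that
$\zeta_w(r_\eta)\le\zeta(r_\eta)$ for all $\zeta\in\eZ$.
\end{definition}

In the setting of \cite{biswas} this agrees with the definition given there, by
\cite[Theorem~3.1]{biswas}. A solution exists by the Kakutani--Fan--Glicksberg theorem
applied on $\eZ$. Under (H3) it is unique, since adding the optimality inequalities of
two solutions gives $\Gamma(\eta,\eta')\le0$.

\section{\bf $N$-person Games and Observation Schemes}\label{S-Nash}

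Player $i\in[N]$ has state $X^i_t$ and action $U^i_t$. Let $\cF_t$ be generated by all
states up to time $t$ and all actions before time $t$. A \emph{strategy} of player $i$
specifies the law of $U^i_t$ given $\cF_t$. The next state has law
$P(\cdot|X^i_t,U^i_t)$, and the pairs $(U^i_t,X^i_{t+1})$, $i\in[N]$, are independent
given $\cF_t$. Put
\[
m_t=\frac1N\sum_j\delta_{X^j_t},\qquad m^i_t=\frac1{N-1}\sum_{j\ne i}\delta_{X^j_t},
\qquad J_i=\limsup_{T\to\infty}\avg{r(X^i,U^i,m^i)}.
\]
A profile of strategies is an \emph{$\eps$-Nash equilibrium} if, from any initial
state, no player $i$ can lower $J_i$ by more than $\eps$ by switching to any other
strategy. For $\eps=0$ it is a \emph{Nash equilibrium}.

\begin{definition}
An \emph{observation scheme} is a family $\sigma=(\sigma_i)_{i\in[N]}$, where
$\sigma_i$ is a probability on the subsets of $[N]$ that contain $i$. A profile $\bv$ is
\emph{$\sigma$-local} if $U^i_t$ has conditional law $v^i(\cdot|\bX_t)$, where
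\[
v^i(du|\bx)=\sum_S\sigma_i(S)\,v^i_S(du|\bx_S)
\]
for some Borel kernels $v^i_S$. The scheme has \emph{degree at most $k$} if every
$\sigma_i$ is carried by sets of size at most $k+1$. A profile is \emph{$k$-local} if it
is $\sigma$-local for such a scheme.
\end{definition}

Thus in each period player $i$ draws a set $S$, looks at the states in $S$, and acts.
This covers fixed directed networks and random sampling. The case $k=0$ is the
information structure of \cite{biswas}.

Local profiles are stationary by definition. Under such a profile $\bX$ is a Markov
chain whose kernel dominates $\gamma^N\nu^{\otimes N}$, so it is uniformly ergodic.
Symbols without a time index, such as $X^i,U^i,m$, refer to its stationary regime. A
sequence of local profiles, indexed by $N\to\infty$, \emph{converges to $\mu$} if
$m\to\mu$ in probability. Our main result is the following.

\begin{theorem}\label{T-threshold}
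Let $\gamma\in(0,1)$ and let $k\ge0$ be an integer.
\begin{enumerate}
\item[(i)] If $(k+1)(1-\gamma)\le1$, then in every strictly monotone $\gamma$-game,
every sequence of $k$-local $\eps_N$-Nash equilibria with $\eps_N\to0$ converges to the
MFG solution.
\item[(ii)] If $(k+1)(1-\gamma)>1$, then some strictly monotone $\gamma$-game with three
states has, for all large $N$, symmetric $k$-local Nash equilibria that converge to a
measure other than the MFG solution.
\end{enumerate}
\end{theorem}

We derive this from a criterion for arbitrary schemes. Take independent variables
$\omega^j_t\sim\mathrm{Bernoulli}(p)$ and $S^j_t\sim\sigma_j$, for $j\in[N]$ and
$t\in\mathbb Z$. Put $D^j_t=S^j_t$ if $\omega^j_t=1$, and $D^j_t=\emptyset$ otherwise.
Define
\begin{equation}\label{E-cluster}
A^{j,t}_0=\{j\},\qquad A^{j,t}_{n+1}=\bigcup_{l\in A^{j,t}_n}D^l_{t-n},\qquad
\cR^{j,t}=\bigcup_{n\ge0}A^{j,t}_n .
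\end{equation}
This is an epidemic started at $j$. In each step an infected player recovers with
probability $\gamma$; otherwise she stays infected and infects those whom she observes.
The \emph{influence} of player $i$, and the mean influence, are
\[
\iota_i=\frac1{N-1}\sum_{j\ne i}\Prob(i\in\cR^{j,0}),\qquad
\iota(\sigma)=\frac1N\sum_i\iota_i=\frac1N\sum_j\frac{\E|\cR^{j,0}|-1}{N-1}.
\]
So $\iota(\sigma)$ is the expected fraction of the other players ever reached from a
random starting point. It depends on the game only through $\gamma$.

\begin{theorem}\label{T-scheme}
\begin{enumerate}
\item[(i)] In a strictly monotone $\gamma$-game with MFG solution $\eta$, every
$\sigma$-local $\eps$-Nash equilibrium satisfies
\begin{equation}\label{E-rate}
\E\Gamma(m,\eta)\le\eps+\Lambda\big(\iota(\sigma)+2/N\big).
\end{equation}
\item[(ii)] For each $\vartheta>0$ there is a strictly monotone $\gamma$-game on
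$\{0,1,2\}$, with MFG solution $\eta$, such that for every $N\ge2$ and every scheme with
$\iota(\sigma)\ge2\vartheta$, some $\sigma$-local Nash equilibrium satisfies
$\E m(\{1\})\le\eta(\{1\})-p\vartheta$.
\end{enumerate}
Consequently, given schemes $\sigma^N$, all sequences of $\sigma^N$-local Nash
equilibria of all strictly monotone $\gamma$-games converge to the MFG solution if and
only if $\iota(\sigma^N)\to0$.
\end{theorem}

\begin{example}
Let the players sit on a cycle, each watching her right neighbour. Then
\eqref{E-cluster} is a cluster of oriented site percolation on $\mathbb Z^2$ with
density $p$, until it has gone round the cycle. Hence $|\cR^{j,0}|$ has the law of
$|\cR|\wedge N$, where $\cR$ is the range of the same process on $\mathbb Z$. Almost
surely $\cR$ is infinite exactly when the cluster is, so $\iota(\sigma^N)$ tends to the
percolation probability. The limit therefore holds on the cycle, for all strictly
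monotone $\gamma$-games, exactly when this percolation model has no infinite cluster.
\end{example}

The examples behind Theorem~\ref{T-threshold}(ii) have transitions of probability
zero, so a deviation can be recognized with certainty. One may suspect that this is the
real cause of the failure. For approximate equilibria it is not.

\begin{theorem}\label{T-positive}
Let $(k+1)(1-\gamma)>1$. There is a strictly monotone $\gamma$-game with finite $\X$ and
$\U$, and with $P(\{y\}|x,u)>0$ for all $x,y,u$, which has $k$-local $\eps_N$-Nash
equilibria, $\eps_N\to0$, that converge to a measure other than the MFG solution.
\end{theorem}

We postpone the proof to Section~\ref{S-positive}. We do not know whether one can take
$\eps_N=0$ in this theorem.

\begin{remark}
Local approximate equilibria always exist. Let everybody use the control $w$ of an MFG
solution $\eta$. If player $i$ deviates, the others remain independent chains, so
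$m^i_t$ is close to $\eta$ in probability for large $N$ and $t$. The limit points of the
time-averaged laws of $(X^i_t,U^i_t)$ lie in $\eZ$. Hence this profile is an
$\eps_N$-Nash equilibrium with $\eps_N\to0$.
\end{remark}

\section{\bf Convergence of Nash equilibria}\label{S-conv}

We begin with a split chain for the whole population. Let $\bv$ be $\sigma$-local. By
(H1), the law of $X^j_t$ given $\bX_{t-1}=\bx$ is
\[
\gamma\nu+p\sum_S\sigma_j(S)\,Q^j_S(\cdot|\bx_S),\qquad
Q^j_S(\cdot|\bx_S)=\frac1p\int_\U\big(P(\cdot|x_j,u)-\gamma\nu\big)v^j_S(du|\bx_S).
\]
Take further independent uniform variables $\xi^j_t$, and call
$(\omega^j_t,S^j_t,\xi^j_t)$ the \emph{mark} at $(j,t)$. We can then realize $X^j_t$ as a
measurable function of this mark and of $(X^l_{t-1})_{l\in D^j_t}$. The set $A^{j,t}_n$
lists the players whose states at time $t-n$ are needed to compute $X^j_t$.

Let $\hat m=\frac1N\sum_i\delta_{(X^i,U^i)}$. By stationarity, $\E\hat m\in\eZ$.

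\begin{lemma}\label{L-deviation}
In any $\gamma$-game, a $\sigma$-local $\eps$-Nash equilibrium satisfies
\begin{equation}\label{E-dev}
\E\hat m(r_m)\le\E\zeta(r_m)+\eps+\Lambda\big(\iota(\sigma)+2/N\big)
\quad\text{for all }\zeta\in\eZ .
\end{equation}
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_w$ and let player $i$ switch to $w$. Build the new process
$\tilde\bX$ from the same initial state as $\bX$, with the same marks for the players
$j\ne i$ and with fresh randomness for $i$. Then $(\tilde X^i,\tilde U^i)$ is independent
of $\bX$. Moreover $\tilde X^j_t=X^j_t$ unless $i\in\cR^{j,t}$, and so
$\E\norm{\tilde m^i_t-m^i_t}\le\iota_i$. Since $\norm{m^i_t-m_t}\le1/N$, (H2) gives
\[
\E r(\tilde X^i_t,\tilde U^i_t,\tilde m^i_t)\le
\E r(\tilde X^i_t,\tilde U^i_t,m_t)+\Lambda(\iota_i+1/N).
\]
By independence and ergodicity, the expectation on the right tends to $\E\zeta(r_m)$ as
$t\to\infty$. The equilibrium cost of player $i$ is at least
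$\E r(X^i,U^i,m)-\Lambda/N$. Now use the Nash inequality and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-scheme}(i)]
Let $\zeta\in\eZ$ be optimal for $r_\eta$, with first marginal $\eta$. Since
$\E\hat m\in\eZ$, we have $\zeta(r_\eta)\le\E\hat m(r_\eta)$. Add this to \eqref{E-dev}.
The terms containing $\ell$ cancel, and \eqref{E-rate} remains.
\end{proof}

The function $\Gamma(\cdot,\eta)$ is continuous on the compact space $\cP(\X)$ and
positive away from $\eta$. Therefore $\E\Gamma(m,\eta)\to0$ implies convergence to
$\eta$. So Theorem~\ref{T-threshold}(i) follows from \eqref{E-rate} and the next lemma.

\begin{lemma}\label{L-sub}
Let $\sigma$ have degree at most $k$, and put $\theta=(k+1)p$. Then
\[
\iota(\sigma)\le\frac2{(1-\theta)N}\quad\text{if }\theta<1,\qquad
\iota(\sigma)\le\frac2{\sqrt{\gamma N}}\quad\text{if }\theta=1 .
\]
\end{lemma}

\begin{proof}
The sizes $|A^{j,0}_n|$ are dominated by a Galton--Watson process in which an
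individual has $k+1$ children with probability $p$ and none otherwise. Its total progeny
$\Xi$ is almost surely finite. Put $y=1-\E(1-1/N)^\Xi$. Since
$z\wedge1\le2(1-e^{-z})$ for $z\ge0$,
\[
\iota(\sigma)\le\E\big[(\Xi/N)\wedge1\big]\le2y .
\]
Conditioning on the first generation gives
$1-y=(1-1/N)\big(\gamma+p(1-y)^{k+1}\big)$. Also
\[
1-(1-y)^{k+1}=y\sum_{l=0}^k(1-y)^l\le(k+1)y-ky^2 .
\]
Hence $(1-\theta)y+pky^2\le1/N$. When $\theta=1$ we have $pk=\gamma$, and both bounds
follow.
\end{proof}

Without monotonicity we must also show that $m$ is asymptotically deterministic. For
this we exclude players who could serve as a public signal. Let
$\Sigma_{jl}=\Prob(l\in S^j_0)$ and $\Delta(\sigma)=\max_l\sum_j\Sigma_{jl}$.

\begin{theorem}\label{T-general}
Consider any $\gamma$-game, and let $(k+1)(1-\gamma)\le1$. Let the schemes $\sigma^N$
have degree at most $k$ and satisfy $\Delta(\sigma^N)=N^{o(1)}$. Then every sequence of
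$\sigma^N$-local $\eps_N$-Nash equilibria with $\eps_N\to0$ has a subsequence that
converges to an MFG solution.
\end{theorem}

\begin{proof}
Build the stationary process from the marks at all times $t\in\mathbb Z$. Then $X^i_0$
is a function of the marks on the finite cluster
$\cC_i=\{(l,-n):l\in A^{i,0}_n\}$. Resample the marks on $\cC_i$ independently, and use
primes for the objects built from the new marks. The cluster $\cC_i$ is explored by
reading only its own marks, so the new marks are independent of $(\cC_i,X^i_0)$. If
$\cC'_j$ misses $\cC_i$, then $X'^j_0=X^j_0$. Hence, for $|f|\le1$ and $h\ge1$,
\begin{align*}
\tfrac12\big|\mathrm{Cov}\big(f(X^i_0),f(X^j_0)\big)\big|
&\le\Prob(\cC_i\cap\cC'_j\ne\emptyset)\\
&\le\Prob(\Xi>h)+\sum_{n<h}\sum_l(\Sigma^n)_{il}(\Sigma^n)_{jl},
\end{align*}
with $\Xi$ as in Lemma~\ref{L-sub}. The column sums of $\Sigma^n$ are at most
$\Delta(\sigma^N)^n$. Averaging over $i$ and $j$ gives
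\[
\mathrm{Var}\,m(f)\le2\Prob(\Xi>h)+2h\,\Delta(\sigma^N)^{2h}/N .
\]
Letting $N\to\infty$ and then $h\to\infty$, we see that $\mathrm{Var}\,m(f)\to0$.

Along a subsequence $\E\hat m\to\zeta^*\in\eZ$. Then $m$ converges in probability to the
first marginal $\eta$ of $\zeta^*$. By Lemma~\ref{L-sub} and the uniform continuity of
$r$, the limit of \eqref{E-dev} is $\zeta^*(r_\eta)\le\zeta(r_\eta)$ for all
$\zeta\in\eZ$. So $\eta$ is an MFG solution.
\end{proof}

\begin{remark}
This section used only deviations to stationary controls that depend on the player's
own state. Its conclusions therefore also hold when deviations are restricted to local
controls.
\end{remark}

\section{\bf Nash equilibria that do not converge}\label{S-exact}

Lemma~\ref{L-deviation} used $\iota_i$ as an upper bound on the effect of player $i$ on
the others. We now show that contagion attains this bound in proportion to how often she
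deviates, however she times her deviations.

\begin{proof}[Proof of Theorem~\ref{T-scheme}(ii)]
\emph{The game.} Let $\X=\{0,1,2\}$, $\U=\{u\in\mathbb R_+^2:u_1+u_2\le1\}$ and
$b=1+5/(p\vartheta)$. Put
\begin{gather*}
P(\{1\}|x,u)=pu_1,\qquad P(\{2\}|x,u)=pu_2,\\
\ell(u)=(2-u_1)^2+u_2^2,\qquad F(x,\mu)=\mu(\{x\})+b\,\mu(\{2\}).
\end{gather*}
Then (H1)--(H3) hold, with $\nu=\delta_0$ and
$\Gamma(\mu,\mu')=\sum_x(\mu(\{x\})-\mu'(\{x\}))^2$. Define
$h_\mu(u)=\ell(u)+\sum_yP(\{y\}|x,u)\mu(\{y\})$. For all $\mu$ and $u$,
\begin{equation}\label{E-h}
h_\mu(u)\ge h_\mu(1,0)+(2-p)(1-u_1),\qquad h_\mu(u)\ge h_\mu(0,0)-5(u_1+u_2).
\end{equation}
For $\zeta\in\eZ$ we have $\zeta(r_\mu)=\zeta(h_\mu)+b\mu(\{2\})$. By the first
inequality, the MFG solution is $\eta=\gamma\delta_0+p\delta_1$.

\emph{The profile.} Let $\cI=\{i:\iota_i\ge\vartheta\}$. Since $\iota_i\le1$, we have
$|\cI|\ge\vartheta N$. Call player $j$ \emph{tainted} if her state is $2$, or if
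$j\in\cI$ and her state is $1$. Player $j$ plays $(0,1)$ if the set she observes
contains a tainted player. Otherwise she plays $\bar u^j$, which is $(0,0)$ for
$j\in\cI$ and $(1,0)$ for $j\notin\cI$.

Put $\bar X^j_t=\omega^j_t\Ind_{\{j\notin\cI\}}$. For a player $j$ who follows the
profile we may take
\begin{equation}\label{E-contagion}
X^j_t=\begin{cases}2&\text{if $D^j_t$ contains a player tainted at time }t-1,\\
\bar X^j_t&\text{otherwise.}\end{cases}
\end{equation}
Let $\bar m^i_t$ be the empirical measure of $(\bar X^j_t)_{j\ne i}$, and let
$h_i=h_\mu$ with $\mu=\E\bar m^i_t$. If nobody deviates, then $\bX_t=\bar\bX_t$ from the
first time at which all the $\omega^j_t$ vanish. Hence $J_i=h_i(\bar u^i)$, and
$\E m(\{1\})=p(1-|\cI|/N)\le p-p\vartheta$.

\emph{Deviations.} Let player $i$ use any strategy. By \eqref{E-contagion},
$m^i_t(\{x\})\ge\bar m^i_t(\{x\})-m^i_t(\{2\})$ for $t\ge1$. Also $\bar m^i_t$ is
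independent of $X^i_t$. Therefore
\begin{equation}\label{E-lower}
J_i\ge\limsup_{T\to\infty}\big(\avg{h_i(U^i)}+(b-1)\avg{m^i(\{2\})}\big).
\end{equation}
If $i\notin\cI$, this is at least $h_i(\bar u^i)$ by \eqref{E-h}.

Now let $i\in\cI$, and let $E_t$ be the event that $i$ is tainted at time $t$. Then
$\Prob(E_{t+1})=p\E[U^i_{t,1}+U^i_{t,2}]$. For $j\ne i$ put
$\tau^{j,t}=\inf\{n:i\in A^{j,t}_n\}$. Suppose that $\tau^{j,t}=n\le t$ and that
$E_{t-n}$ occurs. Then a path in \eqref{E-cluster} joins $(j,t)$ to $(i,t-n)$ and
otherwise avoids player $i$, so \eqref{E-contagion} gives $X^j_t=2$. The event
$\{\tau^{j,t}=n\}$ depends only on marks at times after $t-n$, and is thus independent of
$E_{t-n}$. Hence
\[
\Prob(X^j_t=2)\ge\sum_{n=1}^t\Prob(\tau^{j,0}=n)\Prob(E_{t-n}).
\]
Average over $t<T$ and over $j\ne i$. As $T\to\infty$, this gives
\[
\avg{m^i(\{2\})}\ge\iota_i\,p\,\avg{U^i_{\cdot,1}+U^i_{\cdot,2}}-o(1).
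\]
Since $(b-1)\iota_ip\ge5$, it follows from \eqref{E-h} and \eqref{E-lower} that
$J_i\ge h_i(0,0)$. So the profile is a Nash equilibrium.
\end{proof}

In this game $\ell$ is strongly convex and $P$ is affine in $u$. So the convexity
assumption (A7) of \cite{biswas} holds, and it does not prevent the failure.

\begin{proof}[Proof of Theorem~\ref{T-threshold}(ii)]
Let $S^j_t$ consist of $j$ and $k$ independent uniform draws from $[N]$. Fix $i$, and put
$B_0=\{i\}$ and $B_n=\{j:D^j_n\cap B_{n-1}\ne\emptyset\}$. Then $j\in B_n$ exactly when
$i\in A^{j,n}_n$. Therefore $1+(N-1)\iota_i\ge\E|B_n|$ for every $n$.

Given the past, $|B_{n+1}|$ is a sum of independent Bernoulli variables with mean
$\phi(|B_n|)$, where $\phi(y)=pN\big(1-(1-y/N)^{k+1}\big)$ is increasing. Choose
$1<\theta_1<\theta_2<(k+1)p$. There is $c\in(0,1)$, independent of $N$, such that
$\phi(y)\ge\theta_2y$ on $[0,cN]$. If $\theta_1^n\le cN$, Chernoff's bound gives
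\[
\Prob\big(|B_{n+1}|<\theta_1^{n+1}\,\big|\,B_0,\dots,B_n\big)\le e^{-\kappa\theta_1^n}
\quad\text{on }\{|B_n|\ge\theta_1^n\}.
\]
For the first $n$ with $\theta_1^n>cN$ we obtain
\[
\E|B_n|\ge cN\prod_{l\ge0}\big(1-e^{-\kappa\theta_1^l}\big),
\]
and the product is positive. So there is $\vartheta>0$ such that
$\iota_i\ge2\vartheta$ for all $i$ and all large $N$. The preceding construction now
applies with $\cI=[N]$. Its profile is symmetric and has $m=\delta_0\ne\eta$.
\end{proof}

\section{\bf Proof of Theorem~\ref{T-positive}}\label{S-positive}

With a positive kernel, noise alone would keep the contagion of Section~\ref{S-exact}
going. Instead, a few players will form a reliable circuit. It tests whether a
profitable action is used more often than noise explains, and the other players react to
its output.

Put $K=k+1$. Since $Kp>1$, we have $k\ge1$. Fix $\rho\in(0,1)$ so small that
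$p'=(1-\rho)p$ satisfies $Kp'>1$. Let $s\in(0,1)$ solve $s=p'(1-(1-s)^K)$.

\subsection{Restoring a signal}
Given $K$ letters from $\{-,0,+\}$, the \emph{copying rule} returns $+$ if the list
contains $+$ but not $-$. It returns $-$ if the list contains $-$ but not $+$, and $0$
otherwise. For $z=(z_+,z_-)\in\mathbb R_+^2$ with $z_0:=1-z_+-z_-\ge0$, for
$q\in[0,1]$ and for $\lambda\in[0,\gamma/2)$, define
\[
\Phi_\lambda(z)_\pm=\lambda+p'\big[(z_0+z_\pm)^K-z_0^K\big],\qquad
\Psi^{\rm OR}_\lambda(q)=(\lambda,\lambda)+\rho p\,\big(q,\tfrac s4(1-q)\big).
\]
The square bracket is the probability that the copying rule returns $\pm$ on independent
letters with law $z$. Let $\Psi^{\rm NOR}_\lambda$ be $\Psi^{\rm OR}_\lambda$ with its
coordinates exchanged. For an integer $L\ge2$, let $g^{\rm OR}$ be the first coordinate
of $\Phi_\lambda^{L-1}\circ\Psi^{\rm OR}_\lambda$, and define $g^{\rm NOR}$ likewise. Put
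$I_0=[0,s/6]$ and $I_1=[s/3,1]$.

\begin{lemma}\label{L-restore}
There are $L\ge2$ and $\lambda\in(0,\gamma/2)$ such that
\begin{align*}
g^{\rm OR}&<s/6\ \text{ on }I_0,& g^{\rm OR}&>2s/3\ \text{ on }I_1,\\
g^{\rm NOR}&>2s/3\ \text{ on }I_0,& g^{\rm NOR}&<s/6\ \text{ on }I_1,
\end{align*}
and $|(g^{\rm OR})'|\le1/2$ on $I_0\cup I_1$.
\end{lemma}

\begin{proof}
First let $\lambda=0$. At the fixed point $(s,0)$ the Jacobian of $\Phi_0$ is triangular,
with both diagonal entries equal to $p'K(1-s)^{K-1}$. This is less than $1$, because
$y\mapsto p'(1-(1-y)^K)$ is strictly concave and fixes $0$ and $s$. So $\Phi_0$ is a
contraction near $(s,0)$ in a suitable norm.

We claim that every orbit starting with $z_+>z_-$ tends to $(s,0)$. We have
\[
\Phi_0(z)_\pm=p'z_\pm\sum_{l=0}^{K-1}(z_0+z_\pm)^lz_0^{K-1-l}.
\]
Hence the ratio $z_-/z_+$ does not increase along the orbit, and one step lowers it
strictly whenever $0<z_-<z_+$. On $\{z_-\le z_+\}$ we have $\Phi_0(z)_+\ge z_+$ for small
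$z_+$, since $Kp'>1$. Also $\Phi_0(z)_+\ge p'z_+^K$ everywhere. So $z_+$ stays bounded
away from $0$. At a limit point of the orbit the ratio is unchanged by $\Phi_0$, so that
point has $z_-=0<z_+$. Its own orbit tends to $(s,0)$ by concavity. Thus $(s,0)$ is a
limit point of the original orbit, and the claim follows from the local contraction.

A compact subset of $\{z_+>z_-\}$ enters the region of contraction after a fixed number
of steps. On such a set, therefore, $\Phi_0^{L-1}\to(s,0)$ uniformly and the derivatives
tend to $0$ uniformly. By symmetry the limit on $\{z_->z_+\}$ is $(0,s)$. Now
$q<\frac s4(1-q)$ on $I_0$, and $q>\frac s4(1-q)$ on $I_1$. So for $\lambda=0$ and large
$L$ all the required inequalities hold strictly. For this $L$ they persist for small
$\lambda>0$, as the maps are polynomial.
\end{proof}

Fix such $L$ and $\lambda$. Then $g^{\rm OR}$ is a contraction of $I_0$ and of $I_1$. Let
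$\beta\in I_0$ and $\alpha\in I_1$ be its fixed points.

\subsection{The game}
Let $\X=\U=\{-,0,+\}^L\times\{0,1\}$, so that a state consists of $L$ letters and one
bit. Let $\sfc(x)$ be the bit, and let $\sa(x)$ be the indicator that the $L$-th letter is
$+$. Put
\[
P(\cdot|x,u)=p\,\delta_u+\gamma\nu .
\]
Under $\nu$ the coordinates are independent. Each letter takes each of the values $\pm$
with probability $\lambda/\gamma$, and the bit is $1$ with probability $\lambda/\gamma$.
All transition probabilities are positive.

Let $u^0$ be the action with all coordinates $0$. Let $u^+$ differ from $u^0$ only in
having $L$-th letter $+$. To \emph{signal with probability $q$} is to play $u^+$ with
probability $q$ and $u^0$ otherwise. The next state then has law
\[
\mu_q=p\big(q\delta_{u^+}+(1-q)\delta_{u^0}\big)+\gamma\nu,
\]
so that $\mu_q(\sa)=\lambda+pq$ and $\mu_q(\sfc)=\lambda$. With
$b=1+6/(\alpha-\beta)$, the cost is
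\begin{equation}\label{E-cost}
r(x,u,\mu)=F(x,\mu)=\mu(\{x\})-\mu_\beta(\{x\})+4-3\sfc(x)+b\,\mu(\sa).
\end{equation}
Conditions (H1)--(H3) hold. For every $\mu$, each state with $\sfc=1$ is cheaper than each
state with $\sfc=0$. So the MFG solution has $\eta(\sfc)=p+\lambda$, and
$\eta\ne\mu_\beta$.

We construct a profile that converges to $\mu_\beta$, in which nobody plays an action
with $\sfc=1$. From now on $N$ is large and at most one player deviates. Every $o(1)$ is as
$N\to\infty$, uniformly in the player, her strategy and the initial state.

\subsection{Gates}
A \emph{gate} is a set of $n=\lceil\log^4N\rceil$ players. It has a type, OR or NOR, and
two inputs, which may coincide. An input is either a gate or a single player. The
\emph{level} $q_t(G)$ of a gate or single player $G$ is the average of $\sa(X^j_t)$ over
$j\in G$. We call $G$ \emph{true} at time $t$ if $q_t(G)\ge2s/3$, and \emph{false} if
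$q_t(G)\le s/6$. A single player is always true or false.

A member of an OR gate acts as follows. Coordinates that are not mentioned are set
to $0$.
\begin{itemize}
\item With probability $\rho$ she picks one of the two inputs uniformly, and then a uniform
member $j$ of it. If $\sa(X^j_t)=1$, her first letter is $+$. Otherwise it is $-$ with
probability $s/4$.
\item With probability $1-\rho$ she draws $k$ independent uniform members of her own gate.
For each $l<L$ she applies the copying rule to their $l$-th letters together with her own.
The result is her letter $l+1$.
\end{itemize}
In a NOR gate, $+$ and $-$ are exchanged in the first item. These controls are stationary
and $k$-local. A signal moves through the $L$ positions while staying with the same
players. This lets a member use her own state as a further copy of the signal, and it is
why $(k+1)p>1$ suffices in place of $kp>1$.

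Let $z^l_t$ be the pair of fractions of members whose $l$-th letter is $+$ and $-$. Let
$\bar q_t$ be the mean of the two input levels, and let $\Psi_\lambda$ and $g$ be the maps
of the gate's type. If no member deviates, then
\[
\E[z^1_{t+1}|\cF_t]=\Psi_\lambda(\bar q_t),\qquad
\E[z^{l+1}_{t+1}|\cF_t]=\Phi_\lambda(z^l_t)\quad(l<L).
\]
A deviating member changes each coordinate by at most $1/n$. Call time $t$ \emph{regular}
if in every gate the vectors $z^1_{t+1},\dots,z^L_{t+1}$ are within $n^{-1/4}$ of these
right-hand sides, coordinate by coordinate. There are at most $N$ gates, so Hoeffding's
inequality gives
\begin{equation}\label{E-regular}
\Prob(t\text{ is not regular})\le4LNe^{-\sqrt n/2}\le N^{-10}.
\end{equation}
If the times $t,\dots,t+L-1$ are regular, then every gate satisfies
\begin{equation}\label{E-gate}
|q_{t+L}(G)-g(\bar q_t)|\le\kappa n^{-1/4}.
\end{equation}
Two false inputs give $\bar q_t\in I_0$. One true input gives $\bar q_t\in I_1$, whatever
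the level of the other. So by Lemma~\ref{L-restore} a gate computes its Boolean function
with delay $L$. Moreover, one true input makes a NOR gate false even if its other input is
neither true nor false.

\subsection{Auditors}
An \emph{auditor} consists of a circuit of gates and the following single players.
\begin{itemize}
\item An \emph{inspector} looks at a uniform $j\in[N]$. She plays $u^+$ if
$\sfc(X^j_t)=1$, and $u^0$ otherwise.
\item A \emph{reference} player signals with probability $\lambda+N^{-2}$.
\item $H$ \emph{idle} players always play $u^0$. Here $H$ is the least integer with
$\lambda^H\le N^{-6}$.
\end{itemize}
Let $Y_t$ be the level of the inspector minus that of the reference player. Let $R_t$ be
the product of the levels of the idle players. Let $W\in[N^3,2N^3)$ be a power of $2$, and
write $[z]_W=\min\{\max\{z,0\},2W-1\}$.

The circuit reads the single players and the binary digits of a number
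$z\in\{0,\dots,2W-1\}$. With $O(\log N)$ gates it computes the complements of the digits of
$[z+Y]_W$. It also computes $R$, from the idle players alone. Its last layer takes the NOR
of each complemented digit with $R$, and so yields the digits of $(1-R)[z+Y]_W$.

An OR gate with equal inputs is an identity gate. We insert identity gates so that the
circuit has $d=O(\log N)$ layers, each reading only the previous one. The gates of the last
layer also serve as the inputs that carry the digits of $z$. Finally, the gate of the
leading digit feeds a chain of $\lceil\log N\rceil$ identity gates, the last of which is the
\emph{output}. All gates and single players are disjoint, and an auditor uses
$O(\log^6N)$ players.

Put $M=dL$ and $M'=L\lceil\log N\rceil$. The circuit is meant to track the process defined
by $Z_t=0$ for $t<M$ and
\begin{equation}\label{E-counter}
Z_{t+M}=(1-R_t)\,[Z_t+Y_t]_W .
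\end{equation}
Let $f_t=\Ind_{\{Z_t\ge W\}}$ be its leading digit. Over an infinite horizon the circuit is
certain to make errors. The random resets $R_t$ allow it to recover.

\begin{lemma}\label{L-track}
For $t>N^7M$, the output $G$ of an auditor satisfies
\[
\E\big|q_{t+M'}(G)-\beta-(\alpha-\beta)f_t\big|=o(1),
\]
uniformly in $t$, even if the deviating player belongs to this auditor.
\end{lemma}

\begin{proof}
Say that the circuit is \emph{correct} at time $t'$ if the gates of its last layer are true
or false according to the digits of $Z_{t'}$. Suppose that $t',\dots,t'+M-1$ are regular. If
the circuit is correct at $t'$, then it is correct at $t'+M$. If $R_{t'}=1$, then the whole
last layer is false at $t'+M$, whatever its earlier levels were, and again the circuit is
correct.

Under any action a player's next state has $\sa=1$ with probability at least $\lambda$.
Hence $\Prob(R_{t'}=1|\cF_{t'-1})\ge\lambda^H\ge\lambda N^{-6}$. So there is a reset at one
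of the times $t-M,t-2M,\dots,t-N^7M$, except with probability $e^{-\lambda N}$ at most. By
\eqref{E-regular}, all times in $[t-N^7M,t+M']$ are regular with probability $1-o(1)$. On
these two events the circuit is correct at $t$. By \eqref{E-gate} and the contraction in
Lemma~\ref{L-restore}, the quantity inside the expectation is then at most
$2^{-\lceil\log N\rceil}+2\kappa n^{-1/4}$.
\end{proof}

If player $i$ deviates, put $\chi_t=\E[\sfc(U^i_t)|\cF_t]$. If nobody deviates, put
$\chi_t=0$.

\begin{lemma}\label{L-test}
If nobody deviates, then $\limsup_T\avg f\le1/(2pN)$. If the deviating player does not
belong to the auditor, then
\[
\limsup_{T\to\infty}\big(\avg\chi-\avg f\big)\le\frac6{p^2N}.
\]
\end{lemma}

\begin{proof}
In both cases $\E[m_{t+1}(\sfc)|\cF_t]=\lambda+p\chi_t/N$. Given $\cF_{t+1}$, the levels of
the inspector and of the reference player at time $t+2$ have means
$\lambda+p\,m_{t+1}(\sfc)$ and $\lambda+p(\lambda+N^{-2})$. Thus
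\begin{equation}\label{E-drift}
\E[Y_{t+2}|\cF_t]=\frac{p^2\chi_t}N-\frac p{N^2}.
\end{equation}
Since $M\ge2$, the variable $Z_{t+2}$ is $\cF_t$-measurable.

Suppose that nobody deviates. By \eqref{E-counter}, $Z_{t+M}^2\le Z_t^2+2Z_tY_t+1$. Take
expectations, use \eqref{E-drift} and average over $t$. This gives
$\limsup_T\avg Z\le N^2/(2p)$. Since $f_t\le Z_t/N^3$, the first claim follows.

For the second claim, let $\varphi(0)=0$. Let $\varphi'$ equal $1$ on $(-\infty,W]$, equal
$0$ on $[2W-1,\infty)$, and be affine in between. Then $\varphi([z]_W)\ge\varphi(z)$ and
$0\le\varphi([z]_W)\le2W$. Taylor's formula gives
\[
\varphi(Z_{t+M})\ge\varphi(Z_t)+\varphi'(Z_t)Y_t-\frac1W-2WR_t .
\]
Here $\E R_t\le N^{-6}$ for $t\ge1$, and $1-f_t\le\varphi'(Z_t)\le1$. So by
\eqref{E-drift}, for $t\ge2$,
\[
\E\varphi(Z_{t+M})-\E\varphi(Z_t)\ge\frac{p^2}N\E[\chi_{t-2}-f_t]-\frac6{N^2}.
\]
The time average of the left side tends to $0$, which proves the claim.
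\end{proof}

\subsection{The equilibrium}
We can now assemble the profile.

\begin{proof}[Proof of Theorem~\ref{T-positive}]
Form two auditors from disjoint sets of players, and let $f^1,f^2$ be their processes $f$.
Every remaining player looks at a uniform member $j$ of the union of the two outputs. She
plays $u^+$ if $\sa(X^j_t)=1$, and $u^0$ otherwise. The whole profile is $k$-local.

Given $\cF_t$, all but $O(\log^6N)$ players signal independently, with probability equal to
the mean of the two output levels. The law of large numbers and Lemma~\ref{L-track} give,
for all $i$ and all $t>N^7M$,
\begin{equation}\label{E-population}
\E\norm{m^i_{t+M'+1}-\mu_{\hat q_t}}=o(1),\qquad
\hat q_t=\beta+\frac{\alpha-\beta}2\,(f^1_t+f^2_t).
\end{equation}

Suppose that nobody deviates. By \eqref{E-population} and Lemma~\ref{L-test},
$\E\norm{m^i-\mu_\beta}=o(1)$ in the stationary regime. So the profiles converge to
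$\mu_\beta$. Since $\E\sfc(X^i)=\lambda$, it follows from \eqref{E-cost} that every player
has cost $\bar J+o(1)$, where
\[
\bar J=4-3\lambda+b\,\mu_\beta(\sa).
\]

Now let player $i$ use any strategy. She lies outside at least one auditor, say the first.
For $q\ge\beta$ we have $\mu_q(\{x\})\ge\mu_\beta(\{x\})-p(q-\beta)$, and therefore
\[
F(x,\mu_q)\ge4-3\sfc(x)+b\,\mu_\beta(\sa)+(b-1)p(q-\beta).
\]
By the choice of $b$, we have $(b-1)p(\hat q_t-\beta)\ge3pf^1_t$. Also
$\E\sfc(X^i_{t+1})=\lambda+p\E\chi_t$. Combining these facts with \eqref{E-population} and
Lemma~\ref{L-test}, we obtain
\[
J_i\ge\bar J+3p\liminf_{T\to\infty}\big(\avg{f^1}-\avg\chi\big)-o(1)\ge\bar J-o(1).
\]
So the profile is an $\eps_N$-Nash equilibrium with $\eps_N\to0$. Its limit $\mu_\beta$ is
not the MFG solution.
\end{proof}

\end{document}
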